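# A short proof of strong consistency for a kernel derivative estimator, with the exact moment condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This note concerns kernel estimation of the derivative of a smooth regression function on a regular grid, with bandwidth $n^{-\alpha}$ and one sequence of independent, identically distributed, centered errors of finite variance. The main theorem of Bercu, Capderou and Durrieu asserts almost sure convergence at each interior point for all $0<\alpha<1/3$. We show that this assertion is false in general for $1/4<\alpha<1/3$, and we give a short elementary proof of it in every case where it is true. For $0<\alpha<1/3$, convergence holds if and only if the errors have a finite absolute moment of order $1/(1-2\alpha)$, which is automatic when $\alpha\leqslant 1/4$. We also recover their asymptotic normality theorem with no added assumption.

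**KEYWORDS**

Nonparametric estimation; fixed-design regression; almost sure convergence; weighted sums

## 1. Introduction

The speed at which a bivalve opens and closes its shell carries information about the quality of the surrounding water. To recover this speed from regularly spaced recordings, Bercu, Capderou and Durrieu [2] differentiate a kernel regression estimator with bandwidth $h_n=n^{-\alpha}$. Their main result, Theorem 3.1, states that the resulting estimator is strongly consistent for all $0<\alpha<1/3$ when the errors have finite variance. We refer throughout to the February 2018 manuscript of [2].

**That statement cannot be proved at its stated strength, because it is false for $1/4<\alpha<1/3$.** Explicit counterexamples appear in Section 4. We prove the statement unchanged for $\alpha\leqslant 1/4$. For the remaining bandwidths we prove it under one more moment condition, and we show that this condition is necessary.

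The closest earlier result is due to Gasser and Müller [7]. As reported in [2], it covers compactly supported kernels, rests on Hoeffding's inequality, and requires a moment of order $r\geqslant2$ with $r>1/(1-2\alpha)$. The argument of [2] appeals instead to a law of the iterated logarithm modeled on Hall [8]. More recently, Matsuoka and Torrent [11] obtained uniform almost sure rates for kernel averages on the same grid, for mixing data with more than four moments.

The random part of the estimator is a weighted sum, and strong laws for such sums have a long history. See Stout [13], Thrum [14], Chen, Ma and Sung [4], and Li, Rao, Jiang and Wang [10], whose method uses the Hoffmann-Jørgensen maximal inequality. The link between the length of a moving window and the moments it requires goes back to Chow [5] and Lai [9]. We claim no novelty for the underlying strong law. Our contributions are a short proof and the correction of the statement in [2].

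Our proof bounds the exponential of the weighted sum by a product of positive quadratic polynomials in the original errors. The mean of this product can be computed exactly. There are no truncated variables to recenter, no symmetrization, and no appeal to a maximal inequality, a concentration inequality or an iterated logarithm law. The Gaussian and compactly supported kernels are treated together, and the critical moment needs no separate argument.

The ingredients have classical sources. Bounding the exponential by a quadratic is the basis of Bennett's method [1], and doing so on the event that all summands are small is the idea of Fuk and Nagaev [6]. Products of positive quadratics are used for heavy-tailed variables by Catoni [3].

Section 2 recalls the estimator, Section 3 states the results, and Section 4 examines particular noise distributions. Appendices A, B and C contain the proofs. Appendix A alone is the complete proof of convergence.

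## 2. The velocity estimator

For each $n\geqslant1$, the shell opening is observed at the times $t_k=k/n$ according to

$$Y_k=f(t_k)+\varepsilon_k,\qquad k=1,\ldots,n. \tag{1}$$

As in [2], the errors are the first $n$ terms of a single infinite sequence, and the dependence of $t_k$ and $Y_k$ on $n$ is not displayed. We take $h_n=n^{-\alpha}$ with $0<\alpha<1$. The velocity $f'(x)$ is estimated by the derivative of the Priestley–Chao estimator [12],

$$\widehat f_n'(x)=\sum_{k=1}^n w_{n,k}Y_k,\qquad w_{n,k}=\frac1{nh_n^2}K'\Big(\frac{x-t_k}{h_n}\Big). \tag{2}$$

Its random part is

$$S_n=\widehat f_n'(x)-\mathbb E\big[\widehat f_n'(x)\big]=\sum_{k=1}^n w_{n,k}\varepsilon_k. \tag{3}$$

## 3. Theoretical results

We work under the hypotheses of [2].

$(\mathcal A_1)$ The kernel $K$ is the standard Gaussian density, or a symmetric probability density with compact support and two bounded derivatives.

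$(\mathcal A_2)$ The function $f$ is twice differentiable on $[0,1]$, and $f$, $f'$, $f''$ are bounded.

$(\mathcal A_3)$ The errors $\varepsilon_1,\varepsilon_2,\ldots$ are independent and identically distributed, with mean $0$ and variance $0<\sigma^2<\infty$.

From $(\mathcal A_1)$ we use only that $K'$ has bounded variation on $\mathbb R$ and satisfies

$$\int_{\mathbb R}(1+u^2)|K'(u)|\,du<\infty,\qquad \int_{\mathbb R}K'(u)\,du=0,\qquad \int_{\mathbb R}uK'(u)\,du=-1. \tag{4}$$

The results therefore also cover the Epanechnikov and cosine kernels, with one-sided derivatives at $\pm1$. The constants

$$\Lambda=\sup_{u\in\mathbb R}|K'(u)|\qquad\text{and}\qquad \xi^2=\int_{\mathbb R}K'(u)^2\,du$$

are finite and positive. For $0<\alpha<1/3$, put

$$p=\frac1{1-2\alpha},\qquad\text{so that}\qquad 1<p<3\quad\text{and}\quad nh_n^2=n^{1/p}.$$

We begin with almost sure convergence.

**Theorem 3.1.** *Suppose that $(\mathcal A_1)$, $(\mathcal A_2)$, $(\mathcal A_3)$ hold and that $0<\alpha<1/3$. Suppose also that $\mathbb E|\varepsilon_1|^p<\infty$, which is automatic when $\alpha\leqslant1/4$. Then, for each $x\in\,]0,1[$,*

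$$\lim_{n\to\infty}\widehat f_n'(x)=f'(x)\qquad\text{a.s.} \tag{5}$$

*Proof.* See Appendix A. □

**Remark.** Compared with the condition of [7] quoted above, Theorem 3.1 reaches the critical order $r=p$. In particular, finite variance suffices at $\alpha=1/4$.

The next theorem shows that the moment condition is necessary, for every admissible kernel, regression function and point.

**Theorem 3.2.** *Suppose that $(\mathcal A_1)$, $(\mathcal A_2)$, $(\mathcal A_3)$ hold, that $0<\alpha<1/3$, and that $\mathbb E|\varepsilon_1|^p=\infty$. Then, for each $x\in\,]0,1[$,*

$$\limsup_{n\to\infty}\big|\widehat f_n'(x)\big|=\infty\qquad\text{a.s.} \tag{6}$$

*Proof.* See Appendix B. □

**Remark.** The step of [2] that fails is the iterated logarithm law (A.16) there. It would give $S_n\to0$ almost surely under finite variance alone. On the regular grid, however, the location $k/n$ of the error $\varepsilon_k$ moves with $n$, and it crosses the smoothing window when $n$ is near $k/x$. The error then receives a weight of order $k^{-1/p}$, so errors of size $k^{1/p}$ matter. Appendix B makes this precise.

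The estimates used for Theorem 3.1 also give the limiting distribution.

**Theorem 3.3.** *Suppose that $(\mathcal A_1)$, $(\mathcal A_2)$, $(\mathcal A_3)$ hold, and let $x\in\,]0,1[$. For $0<\alpha<1$,*

$$\sqrt{nh_n^3}\,\big(\widehat f_n'(x)-\mathbb E[\widehat f_n'(x)]\big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2\xi^2). \tag{7}$$

*For $1/5<\alpha<1$,*

$$\sqrt{nh_n^3}\,\big(\widehat f_n'(x)-f'(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2\xi^2). \tag{8}$$

*Proof.* See Appendix C. □

**Remark.** This contains Theorem 3.2 of [2], where (8) is stated for $1/5<\alpha<1/3$. When $\alpha\geqslant1/3$ we have $nh_n^3\leqslant1$, so (8) rules out even convergence in probability to $f'(x)$. Hence, under $(\mathcal A_1)$, $(\mathcal A_2)$, $(\mathcal A_3)$ and for $0<\alpha<1$, the convergence (5) holds if and only if

$$\alpha<\frac13\qquad\text{and}\qquad \mathbb E|\varepsilon_1|^{1/(1-2\alpha)}<\infty.$$

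## 4. Examples of noise distributions

Take the Gaussian kernel, $f=0$ and $\alpha=3/10$, so that $p=5/2$. Let $\varepsilon_1$ be symmetric with

$$\mathbb P(|\varepsilon_1|>t)=t^{-5/2},\qquad t\geqslant1.$$

Its mean is $0$ and its variance is $5$, so all hypotheses of Theorem 3.1 of [2] are met. Yet $\mathbb E|\varepsilon_1|^{5/2}=\infty$. By our Theorem 3.2, the sequence $\widehat f_n'(x)$ is almost surely unbounded for each $x\in\,]0,1[$.

One distribution can serve for all $1/4<\alpha<1/3$. The symmetric density proportional to $|t|^{-3}(\log|t|)^{-2}$ on $|t|\geqslant e$ has finite variance and no finite absolute moment of higher order.

On the other hand, $p$ is always less than $3$. The whole range $0<\alpha<1/3$ therefore remains valid for Gaussian noise, Laplace noise and centered Pareto noise of shape $3$. This agrees with the good behavior reported for these distributions in the simulations of [2].

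## Appendix A. Proof of the almost sure convergence

Fix $x\in\,]0,1[$ and write $h=h_n$. Implied constants do not depend on $n$.

**Mean and variance.** This step is valid for all $0<\alpha<1$ and does not use the moment of order $p$. If $g$ has total variation $V(g)$ on $[0,1]$, comparing $g$ with $g(t_k)$ on each cell $[(k-1)/n,k/n]$ gives the classical bound

$$\Big|\frac1n\sum_{k=1}^n g(t_k)-\int_0^1g(y)\,dy\Big|\leqslant\frac{V(g)}n.$$

We apply it to $g(y)=K'((x-y)/h)^2$ and to $g(y)=f(y)K'((x-y)/h)$. Both have variation $O(1)$, because rescaling the argument does not increase variation and $V(g_1g_2)\leqslant\|g_1\|_\infty V(g_2)+\|g_2\|_\infty V(g_1)$. The first choice gives

$$nh^3\sum_{k=1}^n w_{n,k}^2=\int_{(x-1)/h}^{x/h}K'(u)^2\,du+O\Big(\frac1{nh}\Big)\longrightarrow\xi^2. \tag{A.1}$$

For the second choice, set $f=0$ outside $[0,1]$. There is a constant $C$ such that

$$|f(x-s)-f(x)+sf'(x)|\leqslant Cs^2\qquad\text{for all }s\in\mathbb R.$$

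This is Taylor's formula when $|s|<\min(x,1-x)$, and it follows from the boundedness of $f$ otherwise. Taking $s=hu$ and using (4), we get

$$\mathbb E\big[\widehat f_n'(x)\big]=\frac1h\int_{\mathbb R}f(x-hu)K'(u)\,du+O\Big(\frac1{nh^2}\Big)=f'(x)+O\Big(h+\frac1{nh^2}\Big). \tag{A.2}$$

For $\alpha<1/3$ the error term tends to zero, so it remains to prove that $S_n\to0$ almost surely.

**The random part.** Since $\mathbb E|\varepsilon_1|^p<\infty$, the series $\sum_k\mathbb P(|\varepsilon_k|^p>\delta k)$ converges for every $\delta>0$. By the Borel–Cantelli lemma, almost surely $\varepsilon_k=o(k^{1/p})$, and hence $\max_{k\leqslant n}|\varepsilon_k|=o(n^{1/p})$. As $|w_{n,k}|\leqslant\Lambda n^{-1/p}$,

$$\max_{1\leqslant k\leqslant n}|w_{n,k}\varepsilon_k|\longrightarrow0\qquad\text{a.s.} \tag{A.3}$$

Put $\gamma=(1-3\alpha)/2>0$ and

$$q_n(u)=1+u\log n+n^{\gamma}(u\log n)^2.$$

This polynomial is positive on all of $\mathbb R$, because $1+z+z^2>0$. Taylor's formula $e^z=1+z+e^{\theta z}z^2/2$, with $0\leqslant\theta\leqslant1$ and $z=u\log n$, shows that

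$$n^u\leqslant q_n(u)\qquad\text{for all }u\leqslant\gamma. \tag{A.4}$$

Fix $\lambda\in\mathbb Z$ and consider the positive random variable

$$P_n=\prod_{k=1}^n q_n(\lambda w_{n,k}\varepsilon_k).$$

By (A.1), $\sum_kw_{n,k}^2=O(n^{-2\gamma})$. The errors are independent and centered, so

$$\mathbb E[P_n]=\prod_{k=1}^n\big(1+\lambda^2\sigma^2n^\gamma(\log n)^2w_{n,k}^2\big)\leqslant\exp\Big(O\big(n^{-\gamma}(\log n)^2\big)\Big)=O(1).$$

Thus $\sum_nP_n/n^2$ has finite expectation, and almost surely $P_n\leqslant n^2$ for all large $n$. By (A.3), almost surely (A.4) applies to every factor of $P_n$ once $n$ is large. Therefore, almost surely, for all large $n$,

$$n^{\lambda S_n}\leqslant P_n\leqslant n^2,\qquad\text{and so}\qquad \lambda S_n\leqslant2.$$

With probability one this conclusion holds for every $\lambda\in\mathbb Z$, positive or negative. Hence $S_n\to0$ almost surely, and Theorem 3.1 follows. □

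## Appendix B. Proof of the almost sure divergence

By (A.2), it is enough to show that $\limsup_n|S_n|=\infty$ almost surely. We first select one summand from each sum along a subsequence.

The function $K'$ is continuous outside a countable set, and by (4) it does not vanish almost everywhere. Choose a continuity point $u_0$ with $K'(u_0)\neq0$, and an integer $m>1/x$. Set

$$n_j=mj,\qquad k_j=\big\lfloor n_jx-u_0n_j^{1-\alpha}\big\rfloor.$$

The increments of the expression inside the floor tend to $mx>1$, and $k_j/n_j\to x$. So, for large $j$, the indices $k_j$ are strictly increasing and satisfy $1\leqslant k_j\leqslant n_j$. Moreover,

$$0\leqslant\frac{x-k_j/n_j}{h_{n_j}}-u_0<\frac1{n_j^{1-\alpha}}\longrightarrow0.$$

Hence there are $c>0$ and $j_0$ such that, for $j\geqslant j_0$, the preceding properties of $k_j$ hold and

$$|w_{n_j,k_j}|\geqslant c\,j^{-1/p}. \tag{B.1}$$

Fix $T>0$. For $j\geqslant j_0$, define

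$$U_j=w_{n_j,k_j}\varepsilon_{k_j},\qquad A_j=\{|U_j|>T+1\},\qquad B_j=\{|S_{n_j}-U_j|>1\}.$$

The events $A_j$ are mutually independent, because the $k_j$ are distinct. By (B.1) and $\mathbb E|\varepsilon_1|^p=\infty$,

$$\sum_{j\geqslant j_0}\mathbb P(A_j)\geqslant\sum_{j\geqslant j_0}\mathbb P\Big(|\varepsilon_1|^p>\Big(\frac{T+1}c\Big)^pj\Big)=\infty. \tag{B.2}$$

For each $j$, the event $B_j$ does not involve $\varepsilon_{k_j}$, so it is independent of $A_j$. Since $\alpha<1/3$, Chebyshev's inequality and (A.1) give

$$\mathbb P(B_j)\leqslant\sigma^2\sum_{k=1}^{n_j}w_{n_j,k}^2\longrightarrow0. \tag{B.3}$$

We finish with a variant of the usual proof of the second Borel–Cantelli lemma. Let $s>0$ and $N\geqslant j_0$. By (B.2), there is a finite set $I$ of indices $j\geqslant N$ with

$$s\leqslant\sum_{j\in I}\mathbb P(A_j)\leqslant s+1.$$

On $A_j\setminus B_j$ we have $|S_{n_j}|>T$. Consequently,

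$$\begin{aligned}
\mathbb P\big(|S_{n_j}|>T\text{ for some }j\geqslant N\big)
&\geqslant\mathbb P\Big(\bigcup_{j\in I}A_j\Big)-\sum_{j\in I}\mathbb P(A_j\cap B_j)\\
&\geqslant1-e^{-s}-(s+1)\sup_{j\geqslant N}\mathbb P(B_j).
\end{aligned}$$

Let $N\to\infty$, using (B.3), and then let $s\to\infty$. We find that almost surely $|S_{n_j}|>T$ for infinitely many $j$. Taking $T=1,2,\ldots$ proves Theorem 3.2. □

**Remark.** If a fresh independent sample of errors is drawn for each $n$, the events $A_j$ are still independent and this proof is unchanged. The counterexamples of Section 4 therefore also apply to that reading of model (1).

## Appendix C. Proof of the asymptotic normality

As in [2], we use the Lindeberg–Feller theorem. It states that the row sums of a triangular array of centered variables $X_{n,k}$, independent within each row, converge in distribution to $\mathcal N(0,v)$ provided that $\sum_k\mathbb E[X_{n,k}^2]\to v$ and $\sum_k\mathbb E[X_{n,k}^2\mathbf 1_{\{|X_{n,k}|>\eta\}}]\to0$ for every $\eta>0$.

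Take $X_{n,k}=c_{n,k}\varepsilon_k$ with $c_{n,k}=\sqrt{nh_n^3}\,w_{n,k}$. By (A.1), $\sum_kc_{n,k}^2\to\xi^2$, so the first condition holds with $v=\sigma^2\xi^2$. Since $|c_{n,k}|\leqslant\Lambda/\sqrt{nh_n}$ and $nh_n\to\infty$, dominated convergence gives

$$\sum_{k=1}^n\mathbb E\big[X_{n,k}^2\mathbf 1_{\{|X_{n,k}|>\eta\}}\big]\leqslant\Big(\sum_{k=1}^nc_{n,k}^2\Big)\,\mathbb E\big[\varepsilon_1^2\mathbf 1_{\{\Lambda|\varepsilon_1|>\eta\sqrt{nh_n}\}}\big]\longrightarrow0.$$

This proves (7). Finally, (A.2) yields

$$\sqrt{nh_n^3}\,\big(\mathbb E[\widehat f_n'(x)]-f'(x)\big)=O\Big(\sqrt{nh_n^5}+\frac1{\sqrt{nh_n}}\Big),$$

which tends to zero for $1/5<\alpha<1$. Together with (7), this gives (8) and proves Theorem 3.3. □
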